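\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\qr}{q_{\mathrm{r}}}
\newcommand{\dqr}{\dot{q}_{\mathrm{r}}}
\newcommand{\taur}{\tau_{\mathrm{r}}}
\newcommand{\htaur}{\hat{\tau}_{\mathrm{r}}}
\newcommand{\Wr}{W_{\mathrm{r}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pb}[2]{\langle #1 \,|\, #2 \rangle}
\DeclareMathOperator{\dist}{dist}

\title{One Spring and One Damper Suffice for Almost Global Trajectory Tracking of Fully Actuated Conservative Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
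\maketitle

\begin{abstract}
Tracking controls for a mechanical system with $n$ degrees of freedom usually measure or reconstruct $n$ velocities and damp all of them.
This paper shows that it is enough to join the system, by a suitably shaped nonlinear spring potential, to a single reference coordinate that is driven through a linear damper.
The system is fully actuated and conservative, its configuration space is the product of a closed manifold and a Euclidean space, and its inertia and potential obey known uniform bounds.
The reference is bounded with all its derivatives.
If the reference speed is bounded away from zero, the spring is stiff enough and the reference torque is known, then almost every solution converges exponentially to the reference up to a time offset.
On $\R^n$ every solution does.
For $n\ge2$, a time-varying version removes both the offset and the condition on the speed.
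The control measures only positions and can be realised with one scalar state, which is the minimum.
The same spring serves every system that obeys the bounds, and an error in the reference torque causes at most a proportional asymptotic error.
\end{abstract}

\section{Introduction}\label{sec:intro}

A fully actuated conservative mechanical system with $n$ degrees of freedom is described in local coordinates by
\[
M(q)\ddot q=-C(q,\dot q)\dot q-\frac{\partial U}{\partial q}(q)+\tau .
\]
It can be brought to rest at a chosen point by attaching virtual springs and dampers \cite{TA,Kod}.
To make it follow a moving reference $\qr(t)$, the usual designs give up this physical picture.
They form an error, cancel unwanted terms in its dynamics with a model, and damp all $n$ error velocities.

Mahony \cite{Mah} proposed a way to keep the picture.
The parameter $s$ along the reference path becomes the coordinate of a second mechanical system, the work done by the reference torque is stored in a \emph{reference potential}, and a spring joins $q$ to $\qr(s)$.
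His design has one scalar damper, together with velocity dependent steering forces and energy pumps.
It raises three questions.
\begin{enumerate}
\item Can an interconnection with a single reference coordinate attract solutions from the whole state space?
In \cite{Mah} convergence to the reference is argued informally, and the global phase portrait is left open.
\item Can it deliver the benefits that motivated it, namely operation without velocity measurements, on non-Euclidean spaces, and with an uncertain model?
\item Must the reference keep moving, and must it be followed only up to a time offset?
\end{enumerate}

In this paper I answer these questions for a control that keeps the reference coordinate and the reference potential and discards every term that involves $\dot q$:
\begin{equation}\label{eq:control}
\tau=-\td_q\Phi,\qquad m\ddot s=-\partial_s\Phi-R(\dot s-\nu).
\end{equation}
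Here $\Phi$ is a potential, $m\ge0$ is any chosen inertia, $R>0$ is a damping coefficient and $\nu$ is a drive speed.
The true system feels only a potential force, and the only damper acts on $s$.
For $m=0$ the controller has one state, whatever the value of $n$.

Theorem~\ref{th:main} applies on any product of a closed connected manifold with a Euclidean space, under uniform bounds on the system and the reference.
It gives a spring that depends on the system only through these bounds.
Suppose that the spring is stiff enough and the reference torque is exact.
If the reference speed is bounded away from zero, a time-invariant control makes almost every solution converge exponentially to $\qr(t-t_0)$ for some $t_0$.
If $n\ge2$ and the control may use a clock, almost every solution converges exponentially to $\qr(t)$ itself, and the reference may stop.
On $\R^n$ there are no exceptional solutions.
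With an inexact reference torque, convergence is replaced by an ultimate bound proportional to the torque error.

The difficulty is that the system may oscillate in ways that the damper cannot feel, while the drive keeps supplying energy.
The key step is to add a small ripple in $s$ to the spring.
The ripple forms a row of \emph{gates}, which $s$ can pass only when the system is close to the point that the spring pulls it towards.
If $s$ is held up for ever, the drive does bounded work and an energy argument applies.
The phase of the ripple is a truncated Weierstrass function of $q$, and this lets the damper feel every motion of appreciable size, whatever the inertia.

The result is an existence theorem.
Several constants come from compactness arguments, and I give no estimate of the required stiffness or of the duration of the transient.

\section{Literature Review}\label{sec:lit}

Regulation by springs and dampers goes back to Takegaki and Arimoto \cite{TA}, and Koditschek \cite{Kod} made it almost global on manifolds.
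Ortega, Lor\'ia, Kelly and Praly \cite{OLKP} showed that for regulation the dampers may sit in a virtual mechanical controller, provided that dissipation propagates to the true system.
The control \eqref{eq:control} is of that type, with a drive added.

Global tracking on $\R^n$ from position measurements was obtained by Romero, Ortega and Sarras \cite{ROS} with an observer, and by Lor\'ia \cite{Lor} with an $n$-dimensional filter.
In both designs the order grows with $n$, and the model is evaluated at the measured configuration.
On manifolds, the framework of Bullo and Murray \cite{BM} was followed by almost global results on Lie groups \cite{MBD} and homogeneous spaces \cite{WK}.
A result for general compact manifolds \cite{NB} depends on a solvability assumption, as explained in \cite{WK}.
These geometric results assume that the full state is available.

Energy based designs for moving references include passive velocity field control \cite{LH}, port-based curve tracking \cite{DS} and generalised canonical transformations \cite{FSS}.
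The closest work is \cite{Mah}, from which I take the reference coordinate, the reference potential and the spring interconnection.
My theorem concerns \eqref{eq:control} and makes no claim about the control law of that paper.
Letting the tracking error act back on a path parameter is also the basis of manoeuvring control \cite{SFK}.
A virtual cart pulled by a constant force, and joined to a robot by springs and dampers, appears in \cite{ZLIF}.
The gates have an effect similar to that of a reference governor \cite{GN}, although here it is produced by a potential.
Using the Laplacian to exclude false minima is familiar from path planning \cite{CBW}.

\section{Problem Formulation}\label{sec:prob}

Let $\calM=\calN\times\R^d$ have dimension $n\ge1$, where $\calN$ is a compact connected smooth manifold without boundary, possibly a point.
Examples are $\R^n$, tori, spheres and $\mathbf{SE}(3)$.
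Embed $\calN$ in a Euclidean space, so that $\calM\subset\R^N$.
The norm $|\cdot|$, distances, the exponential map, orthonormal frames and the identification of forces with tangent vectors all refer to the induced metric.
This metric is unrelated to the inertia.

The true system is
\begin{equation}\label{eq:plant}
M(q)\nabla_{\dot q}\dot q=-\td U(q)+\tau ,
\end{equation}
where $\nabla$ is the Levi-Civita connection of the inertia $M$.
Write $\|v\|^2=v^\top Mv$, and write $\pb{\tau}{v}$ for power.
For $\Lambda\ge1$, let $\calP_\Lambda$ be the class of smooth pairs $(M,U)$ such that $\Lambda^{-1}I\le M\le\Lambda I$ and the covariant derivatives of $M$ and $U$ of orders one to three, in the induced metric, are bounded by $\Lambda$.
The potential $U$ itself need not be bounded.

A map is of class $C_b^\infty$ if it and each of its derivatives are bounded.
The reference is a $C_b^\infty$ curve $\qr:\R\to\calM$.
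It need not be periodic and may cross itself.
Let $\taur$ be the input for which $\qr$ solves \eqref{eq:plant}.
The designer knows a nominal model $(\hat M,\hat U)\in\calP_\Lambda$ and the corresponding input $\htaur$.
The torque error
\[
\tilde\tau:=\sup_{s\in\R}|\taur(s)-\htaur(s)|
\]
is zero when the model is exact, and is always bounded in terms of $\Lambda$ and $\qr$.
The goal is convergence of $(q,\dot q)$ to the reference, with only $q$ measured, from arbitrary initial states of both system and controller.

\section{Reference System and Interconnection}\label{sec:ref}

The reference potential of \cite{Mah}, computed from the nominal model, is
\[
\Wr(s)=-\hat U(\qr(s))-\tfrac12\,\dqr(s)^\top\hat M(\qr(s))\,\dqr(s).
\]
The energy balance along the reference gives $\td\Wr/\td s=-\pb{\htaur}{\dqr}$ \cite[Lemma 4.1]{Mah}.
Extend $\Wr$ away from the path by
\[
W(q,s)=\Wr(s)-\frac{\htaur(s)^\top(q-\qr(s))}{\sqrt{1+|q-\qr(s)|^2}} .
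\]
The function $W$ is bounded.
Its derivatives of order at most two in $s$, and of any order in $q$, are bounded in terms of $\Lambda$ and $\qr$.
Moreover,
\begin{equation}\label{eq:W}
-\td_qW(\qr(s),s)=\htaur(s),\qquad \partial_sW(\qr(s),s)=0 .
\end{equation}
Thus on the path $W$ supplies the nominal torque and puts no load on $s$.

In \eqref{eq:control} take
\begin{equation}\label{eq:gains}
\Phi=k^2\phi+W,\qquad R=k/\mu ,
\end{equation}
where $\phi$ is a spring potential and $k,\mu>0$.
I treat two cases together.
\begin{itemize}
\item[(A)] \emph{Time-invariant control.}
The reference satisfies $\inf|\dqr|>0$.
The spring is a function $\phi(q,s)$, and $\nu=1$.
\item[(B)] \emph{Control with a clock.}
The reference speed is unrestricted and $n\ge2$.
The spring is a function $\phi(q,s,t)$, and $\nu=1-\psi(s-t)$.
Here $\psi$ is a fixed smooth, odd, nondecreasing function that has positive slope at $0$ and equals $\frac12$ on $[1,\infty)$.
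\end{itemize}
The closed-loop state is $(q,\dot q,s,\dot s)$ if $m>0$, and $(q,\dot q,s)$ if $m=0$.

\begin{theorem}\label{th:main}
Fix $\calM$, $\Lambda$ and $\qr$ as in \S\ref{sec:prob}, an inertia $m\ge0$, and one of the cases (A), (B).
There are a smooth spring potential $\phi\ge0$ with bounded derivatives and constants $\mu,k_0,C>0$, depending only on these data, with the following property.

Let $k\ge k_0$, and let the true system and the nominal model be any members of $\calP_\Lambda$.
Then all solutions of \eqref{eq:control}, \eqref{eq:plant}, \eqref{eq:gains} exist for all $t\ge0$.
Outside a closed set of initial states of measure zero, which is empty if $\calM=\R^n$, the following holds.
\begin{itemize}
\item[(A)] One has
\[
\limsup_{t\to\infty}\Big(k|q-\qr(s)|+|\dot q-\dqr(s)|+|\dot s-1|\Big)\le\frac{C\tilde\tau}{k}.
\]
If $\tilde\tau=0$, there is $t_0\in\R$ such that $s(t)-(t-t_0)$, $q(t)-\qr(t-t_0)$ and their first derivatives tend to zero exponentially.
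\item[(B)] One has
\[
\limsup_{t\to\infty}\Big(|q(t)-\qr(t)|+|\dot q(t)-\dqr(t)|\Big)\le\frac{C\tilde\tau}{k}.
\]
If $\tilde\tau=0$, then $s(t)-t$, $q(t)-\qr(t)$ and their first derivatives tend to zero exponentially.
\end{itemize}
\end{theorem}

\begin{remark}
The torque error need not be small.
The input $\tau$ is bounded uniformly over the whole state space.
The exponential rate does not depend on the initial state, although the constant in front of the exponential does.
\end{remark}

The spring is constructed in \S\ref{sec:spring}.
Solutions along which $s$ is unbounded above are treated in \S\ref{sec:synch}, and the remaining ones in \S\ref{sec:stall}.

\section{Shaping the Spring}\label{sec:spring}

Near its minimum the spring is linear, and the reference coordinate feels one component of its force.
The first lemma chooses the stiffness so that this component reveals every mode, for every admissible inertia.

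\begin{lemma}\label{lem:K}
There are a unit vector $b\in\R^n$ and a matrix $K=K^\top>0$ such that the system $M_0\ddot e+\kappa Ke=0$ is observable from the output $b^\top Ke$ for every $\kappa>0$ and every symmetric $M_0$ with $\Lambda^{-1}I\le M_0\le\Lambda I$.
\end{lemma}

\begin{proof}
Let $b$ be proportional to $(1,\eta,\dots,\eta^{n-1})$ with $\eta=1/(3\Lambda^2)$, and let $K=\operatorname{diag}(1,\rho,\dots,\rho^{n-1})$.
By modal decomposition it suffices to exclude a unit vector $\xi$ with $K\xi=\omega^2M_0\xi$ and $b^\top M_0\xi=0$.

Suppose that such $\xi,\omega,M_0$ exist for a sequence $\rho\to\infty$.
Pass to a subsequence along which $\xi$ and $M_0$ converge and each ratio $\rho^{i-1}/\omega^2$ converges in $[0,\infty]$.
Let $j$ be the first index for which this ratio has a nonzero limit, or $j=n$ if there is none.
The ratios with $i>j$ tend to infinity.
Put $y=M_0\xi$.
Since $y_i=(\rho^{i-1}/\omega^2)\xi_i$, in the limit $y_i=0$ for $i<j$ and $\xi_i=0$ for $i>j$.
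Hence $\Lambda^{-1}\le\xi^\top y=\xi_jy_j\le|y_j|$.
As $|y_i|\le\Lambda$ for all $i$,
\[
\Big|\sum_i\eta^{i-1}y_i\Big|\ge\eta^{j-1}\Big(\frac1\Lambda-\frac{\Lambda\eta}{1-\eta}\Big)>0 .
\]
This contradicts $b^\top y=0$, so every sufficiently large $\rho$ works.
\end{proof}

The spring will pull $q$ towards an \emph{anchor} $\gamma(s,t)$.
The anchor must move when $s$ moves, even if the reference is at rest.

\begin{lemma}\label{lem:anchor}
There are a map $\gamma:\R^2\to\calM$ and orthonormal frames $E(s,t):\R^n\to T_{\gamma(s,t)}\calM$, both $C_b^\infty$, such that
\[
\gamma(t,t)=\qr(t),\qquad\partial_s\gamma=\beta Eb,\qquad \beta:=|\partial_s\gamma|,\qquad\inf\beta>0 .
\]
They are independent of $t$ everywhere in case (A), and on $\{t\ge s+1\}$ in case (B).
\end{lemma}

\begin{proof}
In case (A) put $\gamma=\qr(s)$.
In case (B) take parallel orthonormal fields $X_1,X_2$ along $\qr$, and put $X(\alpha,s)=X_1(s)\cos\alpha+X_2(s)\sin\alpha$.
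Let $\chi$ be a bump function supported in $[-1,1]$ with $\chi(0)=1$, and set
\[
\gamma(s,t)=\exp_{\qr(s)}\Big(\rho X(s/\rho^2,s)-\rho\,\chi(s-t)X(t/\rho^2,s)\Big).
\]
Then $\gamma(t,t)=\qr(t)$, and $|\partial_s\gamma|=\rho^{-1}+O(1)$ uniformly as $\rho\to0$.
Fix a small $\rho$.

The orthogonal complement of $\partial_s\gamma$ in $T_\gamma\calM$ is a vector bundle over $\R^2$, with a metric connection induced by $\R^N$.
Transport an orthonormal frame of it along the diagonal $t=s$, and from there along each line on which $s$ is constant.
On the diagonal the transport equation bounds all derivatives of the frame.
The second transport is nontrivial only for $|t-s|\le1$, so all derivatives remain bounded.
Adjoin $\partial_s\gamma/\beta$ and compose with a fixed orthogonal matrix to obtain $E$.
\end{proof}

Let $Z$ be the compact set of all orthonormal frames $z=(p,E)$ based in $\calN\times B$, where the closed ball $B\subset\R^d$ is so large that $z(s,t):=(\gamma,E)(s,t)\in Z$.

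\begin{lemma}\label{lem:f}
There is a smooth function $f:\calM\times Z\to[0,\infty)$ with the following properties.
\begin{itemize}
\item[(i)] For $z=(p,E)$, the function $f(\cdot,z)$ vanishes only at $p$, and $f(\exp_p(Ee),z)=\frac12e^\top Ke+O(|e|^3)$.
\item[(ii)] The critical set of $f(\cdot,z)$ is totally disconnected.
At each critical point other than $p$ the Hessian has a negative eigenvalue.
If $\calM=\R^n$, then $p$ is the only critical point.
\item[(iii)] The derivatives of $f$ of positive order are bounded.
Outside a compact set, $|\td_qf|\ge\frac12$ and $f\ge\frac12|q|$.
\end{itemize}
\end{lemma}

\begin{proof}
I first construct a function $G(y,p)$ on $\calN\times\calN$.
If $\calN$ is a point, put $G=0$.
Otherwise let $r=\dist(y,p)$, and fix $r_0>0$ below half the injectivity radius.
For fixed $p$, solve $\Delta u=-1$ on $\{r>r_0\}$ with zero boundary values, and extend $u$ smoothly to $\calN$.
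By the Hopf boundary lemma,
\[
\Delta u<0\ \text{ on }\{r\ge r_0\},\qquad\partial_ru>0\ \text{ on }\{r=r_0\}.
\]
These conditions survive a small change of $p$ and are convex in $u$.
A partition of unity in $p$ therefore gives a smooth $u(y,p)$ that satisfies them for every $p$.
By compactness, $\partial_ru>0$ for $r_0\le r\le r_1$, for some $r_1\in(r_0,2r_0)$.
Add a constant so that $u>r_1^2$.
Put $G=(1-\zeta(r))r^2+\zeta(r)u$, where $\zeta$ is smooth and nondecreasing, equal to $0$ for $r\le r_0$ and to $1$ for $r\ge r_1$.
Then $G>0$ off the diagonal, $\partial_rG>0$ for $0<r\le r_1$, and $\Delta_yG<0$ for $r\ge r_1$.
So every critical point $y\ne p$ has a Hessian of negative trace.
These properties persist under $C^2$-small perturbations supported in $\{r\ge r_0/2\}$.

The multijet transversality theorem \cite[Ch.~II, Theorem 4.13]{GG} states that, for a dense set of smooth functions, the jets at $l$-tuples of distinct points are transverse to a given submanifold of the multijet bundle.
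Take $n_0=\dim\calN$ and $l=n_0+2$.
Require of $l$ distinct points $(y_i,p_i)$ that the $p_i$ agree, that $\td_yG$ vanishes at each point, and that the values of $G$ agree.
These conditions have codimension $(l-1)n_0+ln_0+l-1=2ln_0+1$, while the tuples form a manifold of dimension $2ln_0$.
Hence a dense set of functions never satisfies them.
Using a cut-off, perturb $G$ so that it agrees with such a function on $\{r\ge r_0\}$.
Each level of each $G(\cdot,p)$ now contains finitely many critical points.
By Sard's theorem a connected set of critical points lies in one level, so it is a point.

For $q=(y,x)$ and $p=(y_p,x_p)$ in $\calN\times\R^d$, put
\[
f_1(q,p)=G(y,y_p)+\sqrt{1+|x-x_p|^2}-1 .
\]
This has all the required properties, except that its Hessian at $p$ in the frame $E$ is some $H(z)>0$ in place of $K$.
The matrix $L=(H^{-1}K)^{1/2}$ has positive eigenvalues, depends smoothly on $z$, and satisfies $L^\top HL=K$.
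In the coordinates $q=\exp_p(Ee)$, cut off the vector field $(\log L)e$ outside a small fixed ball.
Composing $f_1(\cdot,p)$ with its time-one flow gives $f$.
\end{proof}

The last ingredient is a phase so irregular that its cosine cannot be matched by a Lipschitz function along any curve of bounded acceleration.

\begin{lemma}\label{lem:rough}
Given $L,\delta_1>0$, there are a trigonometric polynomial $h:\R^N\to[-\frac\pi6,\frac\pi6]$ and a constant $c_*>0$ with the following property.
Let $x:[0,1]\to\R^N$ be $C^2$ with $|\dot x|,|\ddot x|\le L$.
Let $g_0,g_1:[0,1]\to[-L,L]$ be $L$-Lipschitz with $\max|g_1||\dot x|\ge\delta_1$.
Then for every $\theta_0\in\R$,
\[
\max_{[0,1]}\big|g_0+g_1\cos(\theta_0-h(x))\big|\ge c_* .
\]
\end{lemma}

\begin{proof}
Choose $0<\alpha_1<\dots<\alpha_N<\alpha_{N+1}=1$, and let $w_i(y)=\sum_{j\ge0}2^{-j\alpha_i}\cos(2^jy)$.
This function is H\"older continuous with exponent $\alpha_i$, and by Hardy's theorem \cite{Har} there is no $y$ at which $w_i(y+\eta)-w_i(y)=o(|\eta|^{\alpha_i})$.
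Put $h_\infty(x)=c_0\sum_iw_i(x_i)$, with $c_0>0$ chosen so that the coefficients sum to $\pi/6$.
Let $h_l$ be the truncation to $j\le l$.

Suppose that the claim fails for $h=h_l$ and $c_*=1/l$, for every $l$.
By periodicity and the Arzel\`a--Ascoli theorem there are a $C^1$ curve $x$, Lipschitz functions $g_0,g_1$ and a number $\theta_0$ with
\[
g_0+g_1\cos(\theta_0-h_\infty(x))\equiv0,\qquad\max|g_1||\dot x|\ge\delta_1 .
\]
Take a closed interval on which $g_1\ne0$ and $\dot x\ne0$.
The cosine is Lipschitz there.
Either it is identically $\pm1$, or it can be inverted smoothly on a subinterval.
In both cases $h_\infty\circ x$ is Lipschitz on some subinterval $I$.
Let $i$ be the least index for which $x_i$ is not constant on $I$, and shrink $I$ so that $|\dot x_i|$ is bounded away from zero.
The terms of $h_\infty\circ x$ before the $i$th are constant, and those after it are $\alpha_{i+1}$-H\"older.
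Hence $w_i\circ x_i$ is $\alpha_{i+1}$-H\"older, and so is $w_i$ on the interval $x_i(I)$.
This contradicts Hardy's theorem.
\end{proof}

From now on $f$ also stands for $f(q,z(s,t))$, and $a:=\tanh f$.
By Lemmas~\ref{lem:anchor} and~\ref{lem:f}, $a$ is comparable to $\min\{1,|q-\gamma|^2\}$, and $|\td_qf|+|\partial_sf|\le C\sqrt a$.
In the moving coordinates $q=\exp_\gamma(Ee)$ one has $\partial_se=-\beta b+O(|e|)$ at fixed $q$, so
\begin{equation}\label{eq:expand}
\td_qf=Ke+O(|e|^2),\qquad\partial_sf=-\beta\,b^\top Ke+O(|e|^2).
\end{equation}
The spring potential is
\begin{equation}\label{eq:phi}
\phi=f+\frac A\lambda\,a\sin\theta,\qquad\theta=\lambda s-h(q),
\end{equation}
where $h$ will come from Lemma~\ref{lem:rough}.
I always take $\lambda\ge2A$ and $\lambda\ge A\sup|\td h|$.
Then $\frac12f\le\phi\le\frac32f$, and
\begin{equation}\label{eq:dphi}
\td_q\phi=\kappa\,\td_qf-\frac A\lambda\,a\cos\theta\,\td h,\qquad
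\partial_s\phi=\kappa\,\partial_sf+Aa\cos\theta ,
\end{equation}
where $\kappa=1+\frac A\lambda(1-a^2)\sin\theta\in[\frac12,\frac32]$.
For fixed $A$ and $h$, each $q$-derivative of $\phi-f$ tends to zero uniformly as $\lambda\to\infty$.
The true system thus barely feels the ripple, while the reference coordinate feels it at full strength.

\section{Synchronisation}\label{sec:synch}

Put $\eps=1/k$, let a prime denote differentiation with respect to the fast time $T=kt$, and write $v=q'$.
The closed loop becomes
\begin{align}
M\nabla_vv&=-\td_q\phi-\eps^2\td_q(U+W),\label{eq:fastq}\\
\mu ms''+s'&=\eps\nu-\mu w,\qquad w:=\partial_s\phi+\eps^2\partial_sW.\label{eq:fasts}
\end{align}
Both right-hand sides are bounded.
Hence $\|v\|$ grows at most linearly, $s'$ stays bounded, and solutions exist for all positive time.

The parameters will be fixed in the order
\begin{equation}\label{eq:order}
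A,\quad r_*,\quad\delta,\quad h,\quad\lambda,\quad\mu,\quad\eps ,
\end{equation}
where $r_*$ and $\delta$ are introduced in \S\ref{sec:stall}, and $\eps\le\mu\le1$.
``Small'' and ``large'' are always relative to the earlier parameters.
Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $A$ and the data of Theorem~\ref{th:main}.
They are always uniform over $\calP_\Lambda$.

A \emph{gate} is an interval $|\lambda s-2\pi j|\le\pi/6$ with $j\in\mathbb Z$.
When $s$ is in a gate, $\cos\theta\ge\frac12$ for every $q$.
Put $\varpi=\|v\|^2/(1+\|v\|^2)$.

\begin{lemma}\label{lem:gate}
Let $A$ be large and $\mu$ small.
Every solution with $\sup_{t\ge0}s=\infty$ satisfies $a+\varpi+s'^2\le C\eps/\mu$ at some time.
\end{lemma}

\begin{proof}
Up to and including \eqref{eq:J}, the constants do not depend on $A$.
Let $X(q,s,t)$ be the vector field $\beta b-B_0e$ in the moving coordinates, cut off outside a small fixed ball.
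At $e=0$ one has $\nabla_vX=-B_0v+O(|v|)$, with an error independent of $B_0$.
For a large fixed $B_0$, this and \eqref{eq:expand} give, on all of $\calM$,
\[
v^\top M\nabla_vX\le(-1+C\sqrt a)\|v\|^2,\qquad|\partial_sf+\pb{\td_qf}{X}|\le Ca .
\]
By \eqref{eq:dphi},
\begin{equation}\label{eq:X}
|\td_q\phi|\le C\sqrt a,\qquad\partial_s\phi+\pb{\td_q\phi}{X}\ge(A\cos\theta-C)a .
\end{equation}
Consider the bounded cross term $J=X^\top Mv/(1+\|v\|^2)$.
If $F$ denotes the right-hand side of \eqref{eq:fastq}, then
\begin{align*}
J'&=\frac{\pb FX+v^\top M(\nabla_vX+s'\partial_sX+\eps\,\partial_tX)}{1+\|v\|^2}
-\frac{2(X^\top Mv)\pb Fv}{(1+\|v\|^2)^2}\\
&\le-\pb{\td_q\phi}{X}-\varpi+C\sqrt a\,\varpi+C\sqrt\varpi\,|s'|+C\eps .
\end{align*}
Young's inequality, $\varpi\le1$ and \eqref{eq:X} give a constant $C_1$ such that
\begin{equation}\label{eq:J}
J'\le w-(A\cos\theta-C_1)a-\tfrac12\varpi+C_1(s'^2+\eps).
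\end{equation}

Take $A\ge2C_1+4$, and define
\[
\Sigma=s+\mu ms'+\mu J+(C_1+1)\mu^2ms'^2 .
\]
By \eqref{eq:fasts}, for every $m\ge0$,
\[
(s+\mu ms')'=\eps\nu-\mu w,\qquad(\mu ms'^2)'\le-s'^2+(\eps\nu-\mu w)^2 .
\]
Since $w^2\le C(a+\eps^4)$, for small $\mu$ one has $(C_1+1)(\eps\nu-\mu w)^2\le a+C\eps$.
Therefore, whenever $s$ is in a gate,
\begin{equation}\label{eq:Sigma}
\Sigma'\le C\eps-\mu\big(a+\tfrac12\varpi+s'^2\big).
\end{equation}

Equation \eqref{eq:fasts} also gives $\limsup|s'|\le C\mu$.
Thus eventually $|\Sigma-s|\le C\mu$, which for small $\mu$ is less than half the width of a gate.
If $\sup s=\infty$, then at some later time $s$ traverses a gate from left to right.
The function $\Sigma$ is larger at the end of this passage than at its start.
So $\Sigma'>0$ at some instant of the passage, and \eqref{eq:Sigma} gives the claim.
\end{proof}

\begin{lemma}\label{lem:local}
Fix $A,h,\lambda,\mu$.
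There is $r>0$ such that, for all small $\eps$, every solution that satisfies $a+\varpi+s'^2<r$ at some time has $s\to\infty$ and obeys conclusion (A) or (B) of Theorem~\ref{th:main}, according to the case.
\end{lemma}

Such a solution will be called \emph{captured}.

\begin{proof}
In this proof the constants may also depend on $h,\lambda,\mu$.
Let $V=\nu\,\partial_s\gamma+\partial_t\gamma$, the velocity of the anchor when $\dot s=\nu$.
Let $\bar v$ be the components of $v$ in the coordinates $q=\exp_\gamma(Ee)$, and put
\[
u=\bar v-\eps E^{-1}V,\qquad\sigma=s'-\eps\nu,\qquad\tilde\nu=|\nu-1| .
\]
Take $x=(e,u,\sigma)$ if $m>0$.
If $m=0$, take $x=(e,u)$ and substitute $\sigma=-\mu w$.
Then $x'=\mathcal F(x,\eps;s,t)$, and near $(x,\eps)=0$ the derivatives of $\mathcal F$ in $(x,\eps)$ up to order two are uniformly bounded.

By \eqref{eq:expand} and \eqref{eq:dphi}, the linearisation in $x$ at $(x,\eps)=0$ is
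\[
e'=u-\beta b\sigma,\qquad M_0u'=-\kappa Ke,\qquad\mu m\sigma'=-\sigma+\mu\kappa\beta\,b^\top Ke ,
\]
where $M_0=E^\top M(\gamma)E$ and $\kappa$ is evaluated at $q=\gamma$.
With the parameters $(M_0,\kappa,\beta)$ frozen, the energy $\frac12(\kappa e^\top Ke+u^\top M_0u+m\sigma^2)$ has derivative $-\sigma^2/\mu$.
If $\sigma\equiv0$, then $b^\top Ke\equiv0$, and $x\equiv0$ by Lemma~\ref{lem:K}.
The matrix $\mathcal A$ of the linearisation is therefore Hurwitz.
Let $P$ solve $\mathcal A^\top P+P\mathcal A=-I$.
The parameters range over a compact set and have bounded derivatives in $(s,t)$.
Hence $cI\le P\le CI$, and $P'=O(|x|+\eps)$ along solutions.

At $x=0$ the spring exerts no force on $q$ or on $s$.
Comparison with the motion $q=\gamma(s,t)$, $\dot s=\nu$ shows that
\[
|\mathcal F(0,\eps;s,t)|\le C\eps^2\Big(\big|M\nabla_VV+\td U+\td_qW\big|+|\partial_sW|+|\dot\nu|\Big),
\]
where all terms, including the covariant acceleration $\nabla_VV$, are evaluated along that motion.
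In case (A), and at $t=s$ in case (B), the three terms equal $|\taur(s)-\htaur(s)|$, $0$ and $0$, by \eqref{eq:W}.
They are bounded and Lipschitz in $t$, and in case (B) one has $\tilde\nu\ge c\min\{1,|s-t|\}$.
Thus in both cases
\[
x'=\mathcal Ax+O\big(|x|^2+\eps|x|+\eps^2(\tilde\tau+\tilde\nu)\big).
\]
For the same reason $|\sigma|\le C(|x|+\eps^2\tilde\nu)$, including when $m=0$.

Put $Y=(x^\top Px)^{1/2}$.
There is $Y_0>0$ such that, for $Y\le Y_0$ and small $\eps$, one has in the original time
\begin{equation}\label{eq:Y}
\dot Y\le-ckY+C(\tilde\tau+\tilde\nu)/k,\qquad|\dot s-\nu|\le CkY+C\tilde\nu/k .
\end{equation}
Derivatives of nonsmooth functions are upper right derivatives.
Since $\tilde\tau$ and $\tilde\nu$ are uniformly bounded, the set $\{Y\le Y_0\}$ is forward invariant for large $k$.
For small $r$ and $\eps$ it contains all states with $a+\varpi+s'^2<r$.
In this set $\limsup Y\le C/k^2$.
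As $\nu\ge\frac12$, eventually $\dot s\ge\frac14$, and so $s\to\infty$.
Also $|q-\gamma|\le CY$ and $|\dot q-V|\le CkY$.

In case (A), $\tilde\nu=0$, so $\limsup Y\le C\tilde\tau/k^2$ and the stated bound follows.
If $\tilde\tau=0$, then $Y$ and $\dot s-1$ decay exponentially, and $t-s$ converges exponentially to some $t_0$.

In case (B), the function $D=|s-t|$ satisfies $\dot D\le-\tilde\nu+CkY+C\tilde\nu/k$.
For a large fixed $B_1$ and all large $k$, the sum $\mathcal L=D+B_1Y$ therefore satisfies
\[
\dot{\mathcal L}\le-\tfrac12\tilde\nu-kY+C\tilde\tau/k\le-c\min\{1,\mathcal L\}+C\tilde\tau/k .
\]
Hence $\limsup\mathcal L\le C\tilde\tau/k$, with exponential decay if $\tilde\tau=0$.
Since $\tilde\nu\le CD$, \eqref{eq:Y} then gives $\limsup Y\le C\tilde\tau/k^2$.
The conclusion follows from
\[
|q-\qr(t)|+|\dot q-\dqr(t)|+|\dot s-1|\le C(kY+D).\qedhere
\]
\end{proof}

\section{Stalled Solutions}\label{sec:stall}

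Call a solution \emph{stalled} if $\sup_{t\ge0}s<\infty$.
Along such a solution eventually $t\ge s+1$.
It then obeys the time-invariant system obtained from \eqref{eq:fastq}--\eqref{eq:fasts} by putting $z=z(s):=z(s,s+1)$, with $\nu=1$ in case (A) and $\nu=\frac32$ in case (B).
I call this the \emph{late system}.
The aim is to show that a stalled solution ends near a saddle of $f$, and that almost no solution can remain there.

Choose $a_0>0$ such that $|\td_qf|\ge c\sqrt a$ wherever $a\le a_0$.
In addition to the requirement of Lemma~\ref{lem:gate}, take $A$ so large that
\begin{equation}\label{eq:A}
\tfrac12Aa_0\ge1+\tfrac32\sup|\partial_sf| .
\end{equation}
The set of saddles
\[
\mathcal S=\{(q,z)\in\calM\times Z:\ \td_qf=0,\ a\ge a_0\}
\]
is compact, and is empty if $\calM=\R^n$.
Given a small $r_*>0$, choose a finite $r_*$-dense subset of $\mathcal S$.
For each of its points $(q_*,z_*)$, take normal coordinates $y$ at $q_*$.
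A \emph{box} is a set of states
\[
|y|<3r_*,\qquad|y'|<3r_*,\qquad s\in I ,
\]
where $I$ is a component of $\{s:\dist(z(s),z_*)<3r_*\}$.
There are countably many boxes.
The next proof is a version of the usual cone argument for centre-stable manifolds.

\begin{lemma}\label{lem:box}
Let $r_*$ be small, $\lambda$ large, and $\mu,\eps$ small.
For each box, the initial states whose solution of the late system stays in that box for all $T\ge0$ form a set of measure zero.
\end{lemma}

\begin{proof}
Put $x=(y,y')$, and write \eqref{eq:fastq} as $x'=\mathcal G(x,s)$.
On the box, $\partial_x\mathcal G$ differs from
\[
\mathcal B=\begin{pmatrix}0&I\\-M(q_*)^{-1}H&0\end{pmatrix}
\]
by at most $C(r_*+\eps^2)+C_h/\lambda$.
Here $H$ is the Hessian of $f(\cdot,z_*)$ at $q_*$, and $C_h$ depends on $h$.
The matrices $\mathcal B$ lie in a compact set determined by $f$ and $\Lambda$.
By Lemma~\ref{lem:f}(ii), each member of this set has a positive eigenvalue.

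Given $\mathcal B$, choose $\alpha>0$ below that eigenvalue and different from the real part of every eigenvalue.
Solve Lyapunov equations on the stable and unstable subspaces of $\mathcal B-\alpha I$.
This gives a symmetric matrix $P$ and a vector $\xi_0$ with
\[
P(\mathcal B-\alpha I)+(\mathcal B-\alpha I)^\top P\ge2I,\qquad\xi_0^\top P\xi_0>0 .
\]
The matrix inequality holds near $\mathcal B$ with $I$ in place of $2I$.
By compactness there are finitely many pairs $(\alpha,P)$ and a number $\eta>0$ such that, for each $\mathcal B$, one pair serves for all matrices within $\eta$ of $\mathcal B$.
Choose $r_*$, $\lambda$ and $\eps$ so that $|\partial_x\mathcal G-\mathcal B|<\eta$ on every box.

Consider two solutions that stay in the box.
Let $\xi$, $\sigma$ and $\tilde w$ be the differences of their values of $x$, $s$ and $w$.
The box is convex, so
\[
(\xi^\top P\xi)'\ge2\alpha\,\xi^\top P\xi+|\xi|^2-L|\xi||\sigma|,\qquad
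\mu m\sigma''+\sigma'=-\mu\tilde w,\qquad|\tilde w|\le L(|\xi|+|\sigma|),
\]
where $L$ may depend on $h$ and $\lambda$ but not on $\mu$ or $\eps$.
For every $m\ge0$,
\[
-(m\sigma'^2)'=2\sigma'^2/\mu+2\sigma'\tilde w\ge\sigma'^2/\mu-\mu\tilde w^2,\qquad
-(\mu^{-1/2}\sigma^2)'\ge-\sigma^2-\sigma'^2/\mu .
\]
Thus $\mathcal Q=\xi^\top P\xi-\mu^{-1/2}\sigma^2-m\sigma'^2$ satisfies
\[
\mathcal Q'-2\alpha\mathcal Q\ge|\xi|^2-L|\xi||\sigma|+(2\alpha\mu^{-1/2}-1)\sigma^2-\mu\tilde w^2\ge0
\]
for small $\mu$.
Since $\mathcal Q$ is bounded above, $\mathcal Q(0)\le0$.
So two initial states that differ only in $x$, by a nonzero multiple of $\xi_0$, cannot both stay in the box.
The set in the lemma is a Borel set that meets each line in this direction at most once.
It has measure zero by Fubini's theorem.
\end{proof}

A \emph{hidden motion} is a solution of the late system, defined for all $T\in\R$, along which $s$ is constant.
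By \eqref{eq:fasts} it has $w=\eps\nu/\mu$, and hence
\begin{equation}\label{eq:hidden}
|\partial_s\phi|\le C\eps/\mu .
\end{equation}

\begin{lemma}\label{lem:hidden}
Given $\delta\in(0,1)$, one can choose $h$ such that, for large $\lambda$ and small $\eps/\mu$, every hidden motion satisfies $|v|+|\td_qf|\le\delta$ at all times.
\end{lemma}

\begin{proof}
Suppose that $|v|+|\td_qf|>\delta$ at $T=0$.
Put $\ell=1+|v(0)|$ and $x(u)=q(u/\ell)\in\R^N$ for $0\le u\le1$, where $q$ is parametrised by fast time.
In this proof a dot denotes $\td/\td u$.
The force in \eqref{eq:fastq} is bounded by $C$.
So $|v|\le C\ell$ and $|q''|\le C\ell^2$ for $0\le T\le1$, which gives $|\dot x|,|\ddot x|\le C$.

Let $\eta=\max|\dot x|$.
If $\eta\le\frac12$, then $\ell\le2$, and $|v|\le2\eta$ for $0\le T\le\frac12$.
On that interval,
\[
q''=-(M^{-1}\td_qf)(q(0))+O(\eta+\eta_1),\qquad\eta_1:=\sup|\td_q\phi-\td_qf|+\eps^2 .
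\]
Integration gives $|\td_qf(q(0))|\le C(\eta+\eta_1)$, and therefore $\delta\le C(\eta+\eta_1)$.
For any fixed $h$, the number $\eta_1$ is as small as desired when $\lambda$ is large and $\eps$ is small.
Hence $\eta\ge c\delta$, and this bound is immediate if $\eta>\frac12$.

Since $|\ddot x|\le C$, there is a subinterval on which $|\dot x|\ge c\delta$ and whose endpoints have images at least $c\delta^2$ apart.
The anchor is fixed, so $a\ge c\delta^4$ at one of these endpoints.
Thus $g_0=\partial_sf$ and $g_1=Aa$, evaluated along $x$, satisfy the hypotheses of Lemma~\ref{lem:rough} with $L=C$ and $\delta_1=c\delta^5$.
These two numbers do not depend on $h$.
Let $h$ and $c_*$ be given by that lemma.
By \eqref{eq:dphi} and \eqref{eq:hidden},
\[
c_*\le\max|\partial_sf+Aa\cos\theta|\le C(1/\lambda+\eps/\mu).
\]
This is false for large $\lambda$ and small $\eps/\mu$.
\end{proof}

\begin{lemma}\label{lem:stall}
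Let $\delta$ be small, $h$ as in Lemma~\ref{lem:hidden}, $\lambda$ large and $\eps$ small.
Then every stalled solution eventually stays in one box.
\end{lemma}

\begin{proof}
Along the late system, the function
\[
S=\tfrac12\|v\|^2+\tfrac12ms'^2+\phi+\eps^2(U+W)-\eps\nu s/\mu
\]
satisfies $S'=-s'^2/\mu$.
One has $\phi\ge\frac14|q|-C$, the potential $U$ is $\Lambda$-Lipschitz, and $W$ is bounded.
So for small $\eps$, upper bounds on $S$ and $s$ confine the state to a compact set.
By LaSalle's principle, the limit set $\Omega$ of a stalled solution is nonempty, compact and connected, and consists of hidden motions.
Lemma~\ref{lem:hidden} gives $|v|+|\td_qf|\le\delta$ on $\Omega$.
For small $\delta$, connectedness and the choice of $a_0$ leave two possibilities.

\emph{First, suppose that $a\le C\delta^2$ on $\Omega$.}
Take a hidden motion in $\Omega$.
The coordinates $e$ do not move along it, and $\rho:=\sup_T(|e|+|e'|)\le C\delta$.
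Equations \eqref{eq:expand}, \eqref{eq:dphi}, \eqref{eq:fastq} and \eqref{eq:hidden} give
\[
|M_0e''+Ke|+|b^\top Ke|\le C(\delta+1/\lambda)\rho+C\eps/\mu ,\qquad M_0=E^\top M(\gamma)E .
\]
The constant does not depend on $h$, because $A|\td h|/\lambda\le1$.
By Lemma~\ref{lem:K} and compactness, the observability Gramian over a unit interval is positive definite uniformly in $M_0$.
Variation of constants then gives
\[
|e(T)|+|e'(T)|\le C\sup_{[T,T+1]}\big(|M_0e''+Ke|+|b^\top Ke|\big).
\]
For small $\delta$ and large $\lambda$ it follows that $\rho\le C\eps/\mu$.
For small $\eps$ the original solution is therefore captured, and $s\to\infty$ by Lemma~\ref{lem:local}.
This is a contradiction.

\emph{Hence $a\ge a_0$ on $\Omega$.}
By \eqref{eq:dphi} and \eqref{eq:A}, $\partial_s\phi\ge1$ whenever $a\ge a_0$ and $s$ is in a gate.
So by \eqref{eq:hidden} the values of $s$ on $\Omega$ avoid all gates.
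They form an interval, of length less than $2\pi/\lambda$.
For large $\lambda$, the values of $z(s)$ on $\Omega$ thus have diameter at most $\delta$.

Now consider any compact connected sets $\Omega_j\subset\{|\td_qf|\le\delta_j,\ a\ge a_0\}\subset\calM\times Z$ whose projections to $Z$ have diameter at most $\delta_j\to0$.
By Lemma~\ref{lem:f}(iii), a subsequence converges in the Hausdorff distance.
Its limit is a connected subset of $\mathcal S$ with a single value of $z$, so it is a point by Lemma~\ref{lem:f}(ii).
Consequently, if $\delta\le r_*$ is small enough in terms of $f$ and $r_*$ alone, all values of $(q,z)$ on $\Omega$ lie within $r_*$ of one point of $\mathcal S$.
Since also $|v|\le\delta$, the set $\Omega$ lies in a box.
Boxes are open, so the solution eventually stays in that box.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Choose the parameters in the order \eqref{eq:order}.
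Take $A$ from Lemma~\ref{lem:gate} and \eqref{eq:A}, $r_*$ from Lemma~\ref{lem:box}, $\delta$ from Lemma~\ref{lem:stall}, and $h$ from Lemma~\ref{lem:hidden}.
Then take $\lambda$ large enough for Lemmas~\ref{lem:box}--\ref{lem:stall}, and $\mu$ small enough for Lemmas~\ref{lem:gate} and~\ref{lem:box}.
All remaining conditions hold once $\eps\le1/k_0$ for some $k_0$.
No choice depends on the particular members of $\calP_\Lambda$.

Increase $k_0$ so that the bound in Lemma~\ref{lem:gate} is less than $r$.
Every solution is then either captured or stalled.
Captured solutions satisfy the conclusions by Lemma~\ref{lem:local}, and their initial states form an open set.
By Lemma~\ref{lem:stall}, a stalled solution lies at some integer time in one of the countably many null sets of Lemma~\ref{lem:box}.
The flow maps are local diffeomorphisms, so the initial states of stalled solutions form a null set.
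If $\calM=\R^n$, there are no boxes and hence no stalled solutions.
\end{proof}

\section{Power Balance and Minimality}\label{sec:power}

In case (A) the closed loop is an ordinary mechanical system with $n+1$ coordinates.
Its energy
\[
\mathcal E=\tfrac12\|\dot q\|^2+U+\Phi+\tfrac12m\dot s^2
\]
is bounded below for large $k$.
If an external force $F$ acts on the true system, then
\[
\dot{\mathcal E}=\pb{F}{\dot q}+R\dot s-R\dot s^2 .
\]
The interconnection is thus a passive system with one damper, to which the constant force $R$ is applied at the coordinate $s$.
This force replaces the energy pumps of \cite{Mah}.
It is a source of energy, and I do not claim passivity at the port $(F,\dot q)$ alone.

The classical volume argument shows that neither the controller state nor the damper can be removed.

\begin{proposition}\label{prop:min}
Let $l\ge0$, and consider a smooth control $\tau=\tau(q,\xi,t)$, $\ddot\xi=g(q,\xi,t)$ with $\xi\in\R^l$.
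Fix a smooth curve $\xi_{\mathrm r}(t)$.
Consider the initial states for which $(\xi-\xi_{\mathrm r},\dot\xi-\dot\xi_{\mathrm r})$ stays bounded and $(q,\dot q)(t)-(\qr,\dqr)(t-t_0)\to0$ for some $t_0$.
They form a set of measure zero.
\end{proposition}

\begin{proof}
The applied forces do not depend on velocities, so the flow preserves the Liouville volume.
Fix an integer $j$ and a number $\eta\in(0,1)$.
Consider the solutions for which, at every $t\ge t_1$, the controller state is within $j$ of $(\xi_{\mathrm r},\dot\xi_{\mathrm r})(t)$ and $(q,\dot q)$ is within $\eta$ of the arc $\{(\qr,\dqr)(t-t_0):|t_0|\le j\}$.
The arc has length at most $Cj$, so the initial states of these solutions have volume at most $C_j\eta^{2n-1}$.
The sets increase with $t_1$, so their union obeys the same bound.
Let $\eta\to0$, and take the union over $j$.
\end{proof}

With $l=0$, this excludes every smooth memoryless position feedback, even a time-varying one.
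The order one attained with $m=0$ is therefore minimal.
With $l=1$ and $\xi_{\mathrm r}=t$, it shows that the convergence in Theorem~\ref{th:main} fails for every smooth potential if $m>0$ and $R=0$.

\begin{remark}
If $\calN$ is not a point, the exceptional set in Theorem~\ref{th:main} is nonempty, for the familiar topological reason \cite{Kod,BB}.
Otherwise, by compactness, a copy of $\calN\times\{0\}$ in the state space would be carried into a small neighbourhood of the anchor at one common time.
The inclusion of $\calN$ in $\calM$ would then be homotopic to a map that factors through the $s$-axis.
This is impossible, since a closed manifold of positive dimension is not contractible.
\end{remark}

\section{Conclusion}

A single reference coordinate, as proposed in \cite{Mah}, is enough to make a fully actuated conservative system track a trajectory from almost every initial state, under the uniform bounds of \S\ref{sec:prob}.
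The coupling can be a potential, and the only dissipation can be a linear damper on that coordinate.
Beyond its bounds, the model enters only through the precomputed potential $W$.
Time-invariant control handles references whose speed is bounded away from zero, up to an offset, and for $n\ge2$ a clock removes both restrictions.
The construction separates many scales and is likely to give large gains and slow transients.
Finding springs with useful quantitative bounds, and extending the result to underactuated systems, remain open.

\end{document}
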